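# On the Minimax Rate of Nash Equilibrium Seeking in Potential Games under Every In-Order Delay Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a Nash equilibrium of a smooth convex potential game can be approached when each player receives its partial gradients in order, but with its own arbitrary sequence of delays. To each delay schedule and stage $k$ we attach the value $\Gamma_k$ of an explicit convex program over network flows. We construct a protocol without communication whose actual play has potential gap $O(L\Gamma_k)$ at every stage, where $L$ is the smoothness constant. We then prove that, in high dimension, even a randomized coordinator who sees all delivered feedback suffers a gap $\Omega(L\Gamma_k)$. Both constants are universal. As consequences, we obtain a composition law for schedules made of different periods, and the optimal rates under sublinear, linear, and superlinear delays.

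## I. INTRODUCTION

In a potential game, the incentives of all players are described by one function [2]. If that function is convex and smooth and feedback is immediate, accelerated gradient play reduces the potential gap at the optimal rate $O(1/k^2)$. In routing and other networked applications, however, feedback is late, and the delay varies across players and over time.

Huang and Hu [1] asked whether decentralized play can converge under large delays, and how the delays affect its rate. They adapted the accelerated method of [4] to delays bounded by $Dk^\alpha$. Their rates are $O(k^{-(1-\alpha)})$ for $\alpha<1$, $O(\log\log k/\log k)$ for $\alpha=1$, and $O(\log\log\log k/\log\log k)$ for $\alpha>1$.

These are guarantees for one method under a common delay bound. Such a bound does not distinguish one slow player from many, or a permanent straggler from congestion that moves through the population. We therefore ask for the best possible rate as a function of the entire schedule.

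*Related Work:* When the whole gradient suffers one delay, the complexity is governed by the number of sequential queries, and waiting for each answer is optimal [5], [6]. Gürbüzbalaban et al. [7] nearly attain this rate without waiting. Censor and Shehu [8] determine the minimax rate for monotone variational inequalities with one fixed delay. For block methods, Wu et al. [9] study unaccelerated updates under growing delays, and Hannah et al. [10] retain acceleration under sufficiently small delays. Kovalev et al. [11] separate the oracle complexities of two blocks. In games, Héliou et al. [12] prove convergence under sublinear delays. Esposito et al. [13] treat arbitrary delays in zero-sum games, and reduce player-dependent delays to their maximum through communication. We know of no published matching bounds for general player-dependent schedules.

Several of our tools come from earlier work. Acceleration by averaging an optimistic learner is developed in [14], [15], and optimism under delay in [16], [17]. Designing a method from a weighted sum of interpolation inequalities follows [18], and related weightings of past iterates appear in [7], [13]. Our hard potentials are smoothed maxima in the spirit of [19], [20], hidden by a random embedding as in [6].

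*Our Contributions:* We introduce a convex program whose value $\Gamma_k$ depends only on the delays and the players' radii. Theorem 1 gives one uncoupled protocol with gap $O(L\Gamma_k)$ at all stages simultaneously. It allows constraints and mirror maps, and each player has its own step sizes. Theorem 2 gives the matching lower bound for every schedule. Its main difficulty is to combine arbitrarily many time scales in one hard game without losing a factor for their number. Section IV evaluates $\Gamma_k$ for two families of schedules. The protocol is tuned to a known schedule, or to a known upper bound on it.

*Basic Notations:* Each $\mathbb R^{n_i}$ carries a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. On the product space, $\|x\|^2=\sum_i\|x^i\|^2$, so $\|g\|_*^2=\sum_i\|g^i\|_*^2$. The length of a real interval $Q$ is $|Q|$, and $0/0=0$.

## II. PRELIMINARIES

### A. Problem setup

Player $i\in\{1,\dots,N\}$ chooses $x^i$ in a nonempty closed convex set $\mathcal X_i\subseteq\mathbb R^{n_i}$ and pays $J_i(x^i;x^{-i})$. Let $\mathcal X=\prod_i\mathcal X_i$. The game has a potential $\Phi$: a unilateral deviation by player $i$ changes $J_i$ and $\Phi$ by the same amount.

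**Assumption 1.** $\Phi$ is convex and $L$-smooth on the ambient space.

By [3, Thm. 2.1.5], for all $x,y$,
$$\Phi(x)-\Phi(y)\le\langle\nabla\Phi(x),x-y\rangle-\tfrac1{2L}\|\nabla\Phi(x)-\nabla\Phi(y)\|_*^2.\tag{1}$$

Player $i$ has a continuous $1$-strongly convex regularizer $\psi_i$ on $\mathcal X_i$. Its mirror map is $\nabla\psi_i^*(z)=\arg\max_{x\in\mathcal X_i}\{\langle z,x\rangle-\psi_i(x)\}$.

**Assumption 2.** For given radii $R_i>0$, some minimizer $x_*$ of $\Phi$ over $\mathcal X$ satisfies, for all $i$ and $x^i\in\mathcal X_i$,
$$\psi_i(x_*^i)-\min\psi_i\le R_i^2/2,\qquad\langle\nabla_i\Phi(x_*),x^i-x_*^i\rangle\le LR_i^2.$$

The second condition is automatic if $\nabla\Phi(x_*)=0$. On compact strategy sets, both conditions hold for large enough radii.

We measure the play $x_k$ by $\Delta_k=\Phi(x_k)-\Phi(x_*)$. No player can gain more than $\Delta_k$ by deviating from $x_k$.

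### B. Delays and round trips

The feedback $g_t^i=\nabla_i\Phi(x_t)$ reaches player $i$ at the end of stage $t+d_t^i$.

**Assumption 3.** The delays $d_t^i$ are nonnegative integers fixed in advance, and $t+d_t^i$ is nondecreasing in $t$.

No growth condition is imposed. Define
$$t_0^i=0,\qquad t_1^i=1,\qquad t_{j+1}^i=t_j^i+d^i_{t_j^i}+1\quad(j\ge1).$$
The set $B_j^i=\{t_j^i,\dots,t_{j+1}^i-1\}$ is the $j$-th *round trip* of player $i$. For $t\in B_j^i$, put $\sigma^i(t)=t_{j-1}^i$. When acting during $B_j^i$, the player holds every $g_s^i$ with $1\le s\le t_{j-1}^i$, and none with $s\ge t_j^i$.

### C. The flow program and its dual

Let $T$ be a finite interval of stages. A *flow on $T$* is a nonnegative unit flow $(\lambda_{st})$ from an extra node $0$ to $\max T$, along edges $s<t$ in $\{0\}\cup T$. Equivalently, $\lambda_{st}$ is the probability that a random increasing path uses the edge $(s,t)$. Extend $\lambda$ by zero, and set
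$$a_t=\lambda_{0t},\qquad A_t^i=\sum_{s=0}^{\sigma^i(t)}\lambda_{st},\qquad\kappa_j^i=\sum_{t\in B_j^i}\frac{a_t^2}{A_t^i},\qquad K_i(\lambda)=\max_j\kappa_j^i.$$

**Definition 1.** Let
$$\operatorname{cost}(\lambda)=\sum_iR_i^2K_i(\lambda),\qquad\Gamma(T)=\min_\lambda\operatorname{cost}(\lambda),\qquad\Gamma_k=\Gamma(\{1,\dots,k\}).$$

Since $a_t\le A_t^i$, the cost is continuous and the minimum is attained. Computing $\Gamma_k$ is a second-order cone program with $O(k^2+Nk)$ variables.

Without delays, $K_i$ is the largest ratio $a_t^2/A_t$, where $A_t$ is the total flow into $t$. This is the ratio in the step-size condition of [1], [4]. With delays, player $i$ counts only the flow coming from node $0$ or from stages whose feedback it already holds.

**Definition 2.** A *certificate* for $T$ consists of:

- a nondecreasing clock $\theta$ on $\{0\}\cup T$ with $\theta_0=0$;
- weights $\omega_j^i\ge0$ with $\sum_j\omega_j^i\le R_i^2$;
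- numbers $q_t^i\ge0$.

Writing $\omega^i(t)=\omega_j^i$ for $t\in B_j^i$, we require for all $s<t$ in $\{0\}\cup T$ that
$$\sum_{i:\,\sigma^i(t)\ge s}q_t^i\le\theta_t-\theta_s,\qquad\sum_i\sqrt{\omega^i(t)\,q_t^i}\ge1.\tag{2}$$
The *length* of the certificate is $\theta_{\max T}$. Let $\Theta(T)$ be the infimum of the lengths, and let $\Theta_k=\Theta(\{1,\dots,k\})$.

By restriction, $\Theta_k$ is nondecreasing in $k$. When the radii vary, we write $\Gamma(T;R)$ and $\Theta(T;R)$ and allow zero entries in $R$.

**Lemma 1.**

(i) If $R\ne0$, then $1\le\Gamma(T)\Theta(T)\le4$, and some certificate has length $4/\Gamma(T)$.

(ii) If $T$ is split into consecutive intervals $T_p$ and $\sum_p(R_i^p)^2\le R_i^2$ for all $i$, then $\Theta(T;R)\le\sum_p\Theta(T_p;R^p)$. In particular, for two intervals, $\Theta(T)\le2\Theta(T_1)+2\Theta(T_2)$.

*Proof:* See Appendix A. ∎

## III. NASH EQUILIBRIUM SEEKING AT THE MINIMAX RATE

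### A. An uncoupled protocol

A flow tells each player how to predict missing gradients and how to average past actions. Algorithm 1 performs the prediction and proposes a point for each round trip.

> **Algorithm 1: Learner for a Flow $\lambda$ (Player $i$)**
>
> **Initialize:** $\eta=1/(32LK_i(\lambda))$, $Z_0=0$, and $G_j=H_j=0$ for $j\le0$. For $j\ge1$, write $G_j=\sum_{t\in B_j^i}a_tg_t^i$.
>
> **At the start of the $j$-th round trip:**
>
> 1. Choose $b_{js}\ge0$, $1\le s\le t_{j-1}^i$, with the largest sum subject to $\sum_sb_{js}\le\kappa_j^i$ and $\sum_{l\le j}b_{ls}\le a_s$ for each $s$.
> 2. $H_j\leftarrow\sum_{s=1}^{t_{j-1}^i}\big(b_{js}+\sum_{t\in B_j^i}a_t\lambda_{st}/A_t^i\big)g_s^i$.
> 3. $Z_j\leftarrow Z_{j-1}+H_j+G_{j-2}-H_{j-2}$.
> 4. Propose $v_t^i=\nabla\psi_i^*(-\eta Z_j)$ for all $t\in B_j^i$.

To be optimal at every stage, we superpose flows of geometrically increasing accuracy. For each integer $m\ge0$ for which it exists, let $k_m$ be the first stage with $\Theta_{k_m}\ge4^m\Theta_1$. Let $\lambda^m$ be an optimal flow on the interval
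$$W_m=\{t\le k_m:\ \Theta_t>4^{m-1}\Theta_1\}.$$
Continue this flow through all later stages, and define
$$\bar\lambda_{st}=\sum_m8^m\big(\lambda_{st}^m+\mathbf 1\{s\ge k_m,\ t=s+1\}\big).$$
At every stage, the inflow of $\bar\lambda$ is finite, positive, and equal to the outflow. These coefficients do not depend on $\Phi$.

> **Algorithm 2: Nash Equilibrium Seeking along Flows (Player $i$)**
>
> Run Algorithm 1 for each $\lambda^m$, obtaining proposals $v_t^{i,m}$.
>
> **At stage $t$, play**
> $$x_t^i=\frac{\sum_m8^m\lambda_{0t}^mv_t^{i,m}+\sum_{s=1}^{t-1}\bar\lambda_{st}x_s^i}{\sum_{s=0}^{t-1}\bar\lambda_{st}}.$$

Every action is feasible and uses only the player's own delivered feedback.

**Theorem 1.** Suppose that Assumptions 1–3 hold and all players follow Algorithm 2. Then, for every $k\ge1$,
$$\Phi(x_k)-\Phi(x_*)\le10^4\,L\,\Gamma_k.$$

*Proof:* See Appendix B. ∎

For any $n$, one can find $n$ stages that lie in distinct round trips of every player. A flow with $a_t=1/n$ on these stages has $K_i\le1/n$. Hence $\Gamma_k\to0$, however fast the delays grow. On compact strategy sets, the play therefore converges to the set of Nash equilibria.

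### B. A matching lower bound

A *coordinator* is any randomized algorithm that chooses all actions and sees all delivered feedback. It may query $P$ profiles in $\mathcal X$ at each stage, one of which is the play. It learns their potential values immediately, and their $i$-th partial gradients with the delay of player $i$.

**Theorem 2.** There is a universal constant $c>0$ with the following property. Fix $N,L,R,k,P$ and delays satisfying Assumption 3. For sufficiently large $n$, let $\mathcal X_i$ be the Euclidean ball of radius $R_i$ about the origin in $\mathbb R^n$, and let $\psi_i=\frac12\|\cdot\|_2^2$. Then for every coordinator there is a game satisfying Assumptions 1 and 2 in which
$$\Phi(x_k)-\Phi(x_*)\ge c\,L\,\Gamma_k$$
with probability at least $1/2$.

*Proof:* See Appendices C and D. ∎

Thus the dimension-free minimax error is $L\Gamma_k$ up to universal constants. Communication, randomization, potential values, and parallel queries improve it by at most a constant factor. We have not optimized the constants, and the resulting $c$ is very small.

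For out-of-order delays, Theorem 1 applies with the arrival times $\max_{s\le t}(s+d_s^i)$, and Theorem 2 applies with $\min_{s\ge t}(s+d_s^i)$. If each message repeats the player's earlier gradients, the second schedule is the actual one, and the characterization is again tight.

## IV. CASE STUDIES

### A. Schedules made of different periods

The reciprocal errors of successive periods add up, after a worst-case division of each squared radius among the periods.

**Corollary 1.** Split $\{1,\dots,k\}$ into consecutive periods $T_p$. Suppose that all feedback from each period arrives by the end of that period. Let
$$S=\inf\Big\{\sum_p\frac1{\Gamma(T_p;R^p)}:\ \sum_p(R_i^p)^2\le R_i^2\text{ for all }i\Big\}.$$
Then $1/4\le\Gamma_kS\le8$. In particular, reordering any number of periods changes the minimax error by at most a universal factor.

*Proof:* See Appendix E. ∎

For example, take $R_i=1$ and $N$ periods of length $\ell\ge\sqrt N$. In period $p$, player $i_p$ receives nothing until the period ends, and the others have no delay. Within that period, every flow has $K_{i_p}=1$. A flow along consecutive stages, with $a_t$ growing linearly, gives $K_i\le4/\ell^2$ for the others. Hence
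$$(R_{i_p}^p)^2\le\Gamma(T_p;R^p)\le(R_{i_p}^p)^2+4\ell^{-2}\sum_i(R_i^p)^2.$$

The arithmetic–harmonic mean inequality now gives $N^2/5\le S\le N^2$ if the straggler is always the same player. It gives $N/5\le S\le N$ if the players take turns. The minimax errors are therefore of order $L/N^2$ and $L/N$. Yet the two schedules have the same multiset of delays at every stage, so no function of those multisets determines the rate.

### B. Sublinear, linear, and superlinear delays

For $\tau\in\mathbb R_+^N$, define the Lorentz norm
$$\Lambda(\tau)=\int_0^\infty\Big(\sum_{i:\,\tau_i>u}R_i^2\Big)^{1/2}du.$$

**Corollary 2.** Let $\vartheta\ge0$ be increasing and unbounded, with $\vartheta(t+d_t^i+1)-\vartheta(t)\to\tau_i<\infty$ for every $i$. Then
$$\tfrac14\Lambda(\tau)^2\le\liminf_k\vartheta(k)^2\Gamma_k\le\limsup_k\vartheta(k)^2\Gamma_k\le576\,\Lambda(\tau)^2.$$

*Proof:* See Appendix E. ∎

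Let $d_t^i=\lfloor D_it^{\alpha_i}\rfloor$ with $D_i>0$, $\alpha_i\ge0$, and $\alpha=\max_i\alpha_i>0$. Taking $\vartheta(t)=t^{1-\alpha}$, $\log t$, or $\log\log(t+2)$ gives the following rates.

| Regime | $\tau_i$ | Order of the minimax error | Bound in [1] |
|---|---|---|---|
| $\alpha<1$ | $(1-\alpha)D_i\mathbf 1\{\alpha_i=\alpha\}$ | $L\Lambda(\tau)^2/k^{2(1-\alpha)}$ | $O(1/k^{1-\alpha})$ |
| $\alpha=1$ | $\log(1+D_i)\mathbf 1\{\alpha_i=1\}$ | $L\Lambda(\tau)^2/(\log k)^2$ | $O(\log\log k/\log k)$ |
| $\alpha>1$ | $\log\max\{\alpha_i,1\}$ | $L\Lambda(\tau)^2/(\log\log k)^2$ | $O(\log\log\log k/\log\log k)$ |

Waiting for the slowest player also yields these orders in $k$. Its guarantee has $\max_i\tau_i^2\sum_iR_i^2$ in place of $\Lambda(\tau)^2$, which can be arbitrarily larger.

## V. CONCLUSIONS

For every in-order delay schedule, one convex program determines the minimax error of Nash equilibrium seeking in smooth convex potential games, up to universal constants. Players attain this error at every stage without communicating. The characterization does not cover noisy gradients or games of fixed dimension. It also leaves a gap for out-of-order messages that carry only one gradient each.

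## APPENDIX

### A. Proof of Lemma 1

(i) Take any flow and any certificate. By (2),
$$\sum_{i,t}A_t^iq_t^i\le\sum_{s<t}\lambda_{st}(\theta_t-\theta_s)=\theta_{\max T}.$$
Since $\sum_ta_t=1$, the Cauchy–Schwarz inequality gives
$$1\le\Big(\sum_{i,t}a_t\sqrt{\omega^i(t)q_t^i}\Big)^2\le\Big(\sum_{i,j}\omega_j^i\kappa_j^i\Big)\theta_{\max T}\le\operatorname{cost}(\lambda)\,\theta_{\max T}.$$
Thus $\Gamma(T)\Theta(T)\ge1$.

For the converse, write $\Gamma=\Gamma(T)>0$. Let $\omega$ range over the weights of Definition 2 on the round trips meeting $T$, and let $0\le p_t^i\le R_i^2$. The function
$$\mathcal L(\lambda;\omega,p)=\sum_{i,t}\Big(2a_t\sqrt{\omega^i(t)p_t^i}-A_t^ip_t^i\Big)$$
is continuous, linear in $\lambda$, and concave in $(\omega,p)$. Its maximum over $p$ is attained at $p_t^i=\omega^i(t)(a_t/A_t^i)^2$. Maximizing next over $\omega$ gives $\operatorname{cost}(\lambda)$. By the minimax theorem, some $(\omega,p)$ satisfies $\mathcal L\ge\Gamma$ for every flow.

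Put
$$S_t=\sum_i\sqrt{\omega^i(t)p_t^i},\qquad\pi_{st}=\sum_{i:\,\sigma^i(t)\ge s}p_t^i\le\pi_{0t}.$$
Let $\epsilon_t$ be $\Gamma$ plus the largest total $\pi$-weight of an increasing path from $t$ to $\max T$. Then $\epsilon_s\ge\epsilon_t+\pi_{st}$ for $s<t$ in $T$. Applying $\mathcal L\ge\Gamma$ to the edge $(0,t)$ followed by such a heaviest path gives $2S_t\ge\epsilon_t+\pi_{0t}$.

Set $q_t^i=p_t^i/S_t^2$ and $\theta_t=4/\epsilon_t$. The second condition in (2) holds with equality. The first follows from
$$\frac{\pi_{st}}{S_t^2}\le\frac{4\pi_{st}}{(\epsilon_t+\pi_{st})^2}\le\frac4{\epsilon_t}-\frac4{\epsilon_t+\pi_{st}}\le\theta_t-\theta_s.$$
This certificate has length $4/\Gamma$.

(ii) Given certificates for the $T_p$, place their clocks end to end, add their weights, and keep their $q_t^i$. If $t\in T_p$ and $s$ precedes $T_p$, the first condition in (2) follows from the condition for $(0,t)$ in the $p$-th certificate. The other conditions are inherited. The last claim uses $\Theta(T;R/\sqrt2)=2\Theta(T;R)$. ∎

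### B. Proof of Theorem 1

Write $x_0=x_*$ and $g_0=\nabla\Phi(x_*)$.

**Lemma B.1.** For any flow $\lambda$ and arbitrary input vectors $g_1^i,g_2^i,\dots$, Algorithm 1 satisfies
$$\sum_ta_t\langle g_t^i,v_t^i-x_*^i\rangle\le18LK_i(\lambda)R_i^2+\frac1{4L}\sum_{0\le s<t}\lambda_{st}\|g_t^i-g_s^i\|_*^2.$$

*Proof:* Drop the index $i$, and call the last sum $E$. Let $J$ be the last round trip that meets the flow, so $G_j=H_j=0$ for $j>J$.

The point $y_j=\nabla\psi^*(-\eta Z_j)$ minimizes $\Psi_j(y)=\psi(y)/\eta+\langle Z_j,y-x_*\rangle$. Strong convexity gives
$$\Psi_j(y_j)\ge\Psi_{j-1}(y_{j-1})+\tfrac1{2\eta}\|y_j-y_{j-1}\|^2+\langle Z_j-Z_{j-1},y_j-x_*\rangle.$$
Sum over $1\le j\le J+2$ and use $\Psi_{J+2}(y_{J+2})\le\psi(x_*)/\eta$. Rearranging yields
$$\sum_{j=1}^J\langle G_j,y_j-x_*\rangle\le\frac{R^2}{2\eta}-\frac1{2\eta}\sum_{j=1}^{J+2}\|y_j-y_{j-1}\|^2+\sum_{j=1}^J\langle G_j-H_j,y_j-y_{j+2}\rangle.\tag{3}$$

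Let $e_j=\kappa_j-\sum_sb_{js}\ge0$. If $j$ is the last index with $e_j>0$, then step 1 has exhausted every $a_s$ with $s\le t_{j-1}$. These $a_s$ total at least $\sum_{l\le j-2}\kappa_l$. Therefore
$$\sum_le_l\le\kappa_{j-1}+\kappa_j\le2K.$$

By the definition of $H_j$, we have $G_j-H_j=\Xi_j+e_jg_0$, where
$$\Xi_j=\sum_{t\in B_j}\sum_{s=0}^{t_{j-1}}\frac{a_t\lambda_{st}}{A_t}(g_t-g_s)-\sum_sb_{js}(g_s-g_0).$$
The Cauchy–Schwarz inequality gives
$$\|\Xi_j\|_*^2\le2\kappa_j\Big(\sum_{t\in B_j}\sum_{s<t}\lambda_{st}\|g_t-g_s\|_*^2+\sum_sb_{js}\|g_s-g_0\|_*^2\Big).$$
Since $\sum_jb_{js}\le\lambda_{0s}$, it follows that $\sum_j\|\Xi_j\|_*^2\le4KE$.

Optimality of $x_*$ and Assumption 2 give $0\le\langle g_0,y-x_*\rangle\le LR^2$ for feasible $y$. Hence
$$\langle G_j-H_j,y_j-y_{j+2}\rangle\le2\eta\|\Xi_j\|_*^2+\tfrac1{8\eta}\|y_j-y_{j+2}\|^2+e_jLR^2.$$
The middle terms are absorbed by the negative sum in (3). So (3) is at most $R^2/(2\eta)+8\eta KE+2LKR^2$. Substituting $\eta=1/(32LK)$ proves the lemma. ∎

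*Proof of Theorem 1:* Fix $k$, and choose the integer $n$ with $4^n\Theta_1\le\Theta_k<4^{n+1}\Theta_1$. Then $k\ge k_n$, and only intervals $W_m$ with $m\le n+1$ meet $\{1,\dots,k\}$.

Apply Lemma 1(ii) to $W_m$ and the stages preceding it, if there are any. This gives
$$\Theta(W_m)\ge\tfrac12\Theta_{k_m}-4^{m-1}\Theta_1\ge4^{m-1}\Theta_1.$$
By Lemma 1(i),
$$\operatorname{cost}(\lambda^m)\le16\cdot4^{-m}/\Theta_1.\tag{4}$$

Apply (1) to $(x_t,x_s)$, multiply by $\bar\lambda_{st}$, and sum over $0\le s<t\le k$. By flow conservation, the left side is
$$U:=\sum_{1\le s\le k<t}\bar\lambda_{st}\Delta_s\ge8^n\Delta_k.$$
By the definition of $x_t$, the resulting inequality is
$$U\le\sum_{m\le n+1}8^m\sum_{t\le k}\lambda_{0t}^m\langle g_t,v_t^m-x_*\rangle-\frac1{2L}\sum_{s<t\le k}\bar\lambda_{st}\|g_t-g_s\|_*^2.$$

Apply Lemma B.1 to each of these learners, with $g_t$ replaced by $g_0$ for $t>k$. This leaves the proposals up to stage $k$ unchanged. The later terms on the left of the lemma are nonnegative, by optimality of $x_*$. Summing over players and flows, we obtain
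$$U\le18L\sum_{m\le n+1}8^m\operatorname{cost}(\lambda^m)+\frac1{4L}\sum_{1\le s\le k<t}\bar\lambda_{st}\|g_s-g_0\|_*^2.$$

Inequality (1) at $(x_*,x_s)$ gives $\|g_s-g_0\|_*^2\le2L\Delta_s$. The last term is therefore at most $U/2$. Using (4),
$$\Delta_k\le\frac{36L\cdot16\cdot2^{n+2}}{8^n\Theta_1}\le\frac{9216L}{\Theta_k}\le9216L\Gamma_k.\qquad∎$$

### C. From a Certificate to a Blind Curve

Consider vectors $w_1,\dots,w_k$ in a Euclidean space $\prod_i\mathbb R^{m_i}$. Call this curve *blind* if each coordinate of the $i$-th factor vanishes outside a single round trip of player $i$.

The curve has *energy at most $E$* if there are $p_t\ge0$ with $\sum_tp_t\le E$ such that, for all $\mu\in\mathbb R^k$,
$$\Big\|\sum_t\mu_tw_t\Big\|_2^2\le\sum_tp_tM_t^2,\qquad M_t:=\mu_1+\dots+\mu_t.\tag{5}$$
Energy bounds add when sets of coordinates are pooled.

**Lemma C.1.** There are a blind curve of energy at most $1$ and a vector $u$ such that
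$$\langle w_t,u\rangle\ge3\quad(1\le t\le k),\qquad\|u^i\|_2\le C_1R_i/\sqrt{\Gamma_k},$$
where $C_1$ is universal.

The proof uses two kinds of coordinates. Tent functions of all scales together have bounded energy, but may contribute too little at some stages. Those stages lie in intervals of very small total length, where we can afford large indicator functions.

*Proof:*

**Step 1: Normalization.** Truncate the round trips at $k$, so that each player's last endpoint is $k+1$. Take a certificate of length $\ell=4/\Gamma_k$. Replace $\theta_t$ by $\frac12(\theta_t/\ell+t/(k+1))$ and put $\theta_{k+1}=1$. Divide $q$ by $2\ell$ and multiply $\omega$ by $2\ell\cdot448^2$.

The clock is now strictly increasing from $0$ to $1$, and the first condition in (2) still holds. With $C_0=8\cdot448^2$, we also have
$$\sum_i\sqrt{\omega^i(t)q_t^i}\ge448,\qquad\sum_j\omega_j^i\le C_0R_i^2/\Gamma_k.\tag{6}$$

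**Step 2: Dyadic cells.** For an *item* $\nu=(i,j)$ with $j\ge1$, write $\omega_\nu=\omega_j^i$ and
$$I_\nu=[\theta_{t_{j-1}^i},\theta_{t_j^i})\cup[\theta_{t_j^i},\theta_{t_{j+1}^i}).$$
Call the two displayed intervals its *parts*. Each part contains clock values from at most one round trip of player $i$.

We use the classical one-third trick. For $e\in\{0,1\}$, the intervals
$$2^{-m}\big([0,1)+z+(-1)^me/3\big),\qquad m,z\in\mathbb Z,$$
form a nested dyadic grid. At each scale, endpoints of the two grids are at least $2^{-m}/3$ apart. So $I_\nu$ lies in an interval $Q$ of one grid with $3|I_\nu|<|Q|\le6|I_\nu|$. Assign $\nu$ to such a $Q$.

The longer part of $I_\nu$ has length at least $|Q|/12$. It therefore contains one of the $32$ equal subintervals of $Q$; choose one and call it $Q'$. Let $Q''$ be the middle half of $Q'$.

The *type* of $\nu$ records the grid, the residue of $\log_2|Q|$ modulo $7$, and the position of $Q'$ in $Q$. There are $448$ types, and we treat each separately.

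Within a type, a *cell* is an interval $Q$ with positive assigned weight, and $\nu\to Q$ denotes assignment. Cells are nested or disjoint. If $Q\subsetneq Q_0$ are cells, then $|Q|\le|Q_0|/128$, so $Q$ is contained in $Q_0''$ or disjoint from it. Define
$$\phi_Q^2=|Q|\sum_{\nu\to Q}\omega_\nu,\qquad\phi_Q(t)^2=|Q|\sum_{\nu\to Q:\ \theta_t\in I_\nu}\omega_\nu.$$

Fix a stage $t$, and consider the players whose item $(i,j)$ with $t\in B_j^i$ is assigned to $Q$. For each of them, $Q$ contains both $\theta_{\sigma^i(t)}$ and $\theta_t$. Apply (2) with $s$ equal to the smallest of their $\sigma^i(t)$. Their $q_t^i$ then sum to at most $|Q|$, so they contribute at most $\phi_Q(t)$ to the first sum in (6). Consequently, for every $t$, some type satisfies
$$\sum_Q\min\{1,\phi_Q(t)\}\ge1.\tag{7}$$

We may also arrange that $\phi_Q^2\le2$. If this fails, order the items of $Q$ by increasing left endpoint and select the first $1/|Q|$ units of weight. Do the same by decreasing right endpoint. Let each item keep the larger of its two selected amounts. All these intervals contain $Q'$, so those containing a given point form an initial segment of one of the two orders. Thus $\min\{1,\phi_Q(t)\}$ is unchanged, and (7) is preserved.

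**Step 3: Exceptional cells.** For an integer $l\ge0$, let $\mathcal Q_l=\{Q:\phi_Q\ge2^{-l}\}$. For $Q\in\mathcal Q_l$, define:

- its *rank*, the number of $Q_0\in\mathcal Q_l$ with $Q\subseteq Q_0$;
- its *score*, the number of $Q_0\in\mathcal Q_l$ with $Q\subseteq Q_0''$.

Call $Q$ *$l$-exceptional* if its rank $r$ is at least $2^{l/2}/8$ and its score is less than $r/128$.

Let $\Sigma_r$ be the sum of $|Q|2^{-\operatorname{score}(Q)}$ over the cells of rank $r$. Cells of equal rank are disjoint and lie in $[-6,7]$, so $\Sigma_1\le13$.

A cell of rank $r+1$ lies in a unique cell $Q_0$ of rank $r$. Its score is that of $Q_0$, plus one if it lies in $Q_0''$. Since $|Q_0''|=|Q_0|/64$, we get $\Sigma_{r+1}\le\frac{127}{128}\Sigma_r$.

The cells of rank $r$ with score below $r/128$ therefore have total length at most
$$2^{r/128}\cdot13\,(127/128)^{r-1}\le14e^{-r/500}.$$
Let $\gamma_Q$ be the largest $4^l$ for which $Q$ is $l$-exceptional, and let $\gamma_Q=0$ if there is none. Then
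$$\sum_Q\gamma_Q^2|Q|\le\sum_{l\ge0}16^l\sum_{r\ge2^{l/2}/8}14e^{-r/500}=:C_2<\infty.\tag{8}$$

**Step 4: The curve and its energy.** Define the Faber–Schauder tent
$$\chi_Q(z)=|Q'|^{-1/2}\operatorname{dist}(z,\mathbb R\setminus Q').$$
Each item $\nu=(i,j)\to Q$ gives player $i$ three coordinates:

- a *tent*, equal to $\sqrt{|Q|\omega_\nu}\,\chi_Q(\theta_t)/\phi_Q$ at stage $t$;
- for each part of $I_\nu$, a *box*, equal to $\gamma_Q|Q|\sqrt{\omega_\nu}$ when $\theta_t$ lies in that part, and zero otherwise.

Each coordinate is supported in one part, so the curve is blind. Let $u$ equal $\sqrt{\omega_\nu}$ on all three coordinates. Then $\|u^i\|_2^2\le3C_0R_i^2/\Gamma_k$.

Within a type, the derivatives $\chi_Q'$ are distinct Haar functions of one grid, supported in $[0,1]$. They are therefore orthonormal. Put $M(z)=\sum_{t:\theta_t\le z}\mu_t$, so that $\sum_t\mu_t\chi_Q(\theta_t)=-\int_0^1\chi_Q'M$. By Bessel's inequality, the tents of this type contribute to the left side of (5) the amount
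$$\sum_Q\Big(\int_0^1\chi_Q'M\Big)^2\le\int_0^1M^2=\sum_{t=1}^k(\theta_{t+1}-\theta_t)M_t^2.$$
Their energy is at most $1$.

A box of height $h$ on stages $a,\dots,b$ contributes $h^2(M_b-M_{a-1})^2$, so its energy is at most $4h^2$. By (8), the boxes of one type have energy at most
$$8\sum_Q\gamma_Q^2|Q|\phi_Q^2\le16C_2.$$
The whole curve thus has energy at most $448(1+16C_2)$.

**Step 5: The inner products.** Fix $t$ and a type satisfying (7). All contributions to $\langle w_t,u\rangle$ are nonnegative. The boxes of $Q$ contribute $\gamma_Q\phi_Q(t)^2$. If $\theta_t\in Q''$, its tents contribute
$$\phi_Q|Q|^{-1/2}\chi_Q(\theta_t)\ge\phi_Q/(4\sqrt{32})\ge\phi_Q/23.$$

Let $r_l$ be the number of cells with $\phi_Q(t)\ge2^{-l}$. These cells contain $\theta_t$, so they form a chain in $\mathcal Q_l$. Its smallest member has rank at least $r_l$. If that member is $l$-exceptional for some $l$, its boxes contribute at least $1$.

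Otherwise, let $N_l$ count the cells $Q\in\mathcal Q_l$ with $\theta_t\in Q''$. This count is at least the score of the smallest member. Hence $N_l\ge r_l/128$ whenever $r_l\ge2^{l/2}/8$.

For every $\phi\ge0$,
$$\min\{1,\phi\}\le\sum_{l\ge0}2^{-l}\mathbf 1\{\phi\ge2^{-l}\}\le2\phi.$$
So (7) gives $\sum_l2^{-l}r_l\ge1$. The indices with $r_l<2^{l/2}/8$ contribute less than $1/2$ to this sum. Therefore
$$\sum_{Q:\ \theta_t\in Q''}\phi_Q\ge\tfrac12\sum_l2^{-l}N_l\ge\tfrac1{512}.$$

In both cases, $\langle w_t,u\rangle\ge1/(23\cdot512)$. Rescaling $w$ and $u$ by universal constants completes the proof. ∎

### D. Proof of Theorem 2

**Step 1: A hard function.** Take $w$ and $u$ from Lemma C.1, with numbers $p_t$ as in (5). Define
$$f(y)=\max_{\mu\ge0,\ M_k\le1}\ \sum_{t=1}^k\Big[\mu_t\Big(2-\frac tk-\langle w_t,y\rangle\Big)+p_t\Big(M_t-\frac{M_t^2}2\Big)\Big].$$
Let $f_t$ be the same maximum with $\mu_s=0$ for $s>t$. We need three properties.

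(a) *The functions $f$ and $f_t$ are convex and $1$-smooth.* Write the maximand as $\langle g,y\rangle-\Omega(\mu)$, where $g=-\sum_t\mu_tw_t$. By (5), $\Omega(\mu)-\frac12\|g\|_2^2$ is convex in $\mu$. Minimizing $\Omega$ at fixed $g$ thus gives a $1$-strongly convex function of $g$, whose conjugate is $f$. The same argument applies to $f_t$, whose gradient lies in the span of $w_1,\dots,w_t$.

(b) *We have $f\ge0$, $f(y)\ge1-\langle w_k,y\rangle$, and $f(u)=0$.* The first two claims follow by taking $\mu=0$ and the $k$-th unit vector. At $y=u$, the maximand is at most $-M_k+\sum_tp_tM_t\le0$.

(c) *On the open set where $|\langle w_s,y\rangle|<1/(2k)$ for all $s\ge t$, we have $f=f_t$.* Moving mass from any $s>t$ to $t$ strictly increases the sum of the first terms. It does not decrease the second terms, since $M-M^2/2$ is nondecreasing on $[0,1]$.

**Step 2: Random embedding.** Let $V$ be block diagonal, with blocks $V^i\in\mathbb R^{n\times m_i}$ whose entries are independent $\mathcal N(0,1/n)$ variables. Put $\beta=\sqrt{\Gamma_k}/(2C_1)$, and define the game by
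$$J_i=\Phi,\qquad\Phi(x)=\tfrac14L\beta^2f(V^\top x/\beta).$$

As $n\to\infty$, all singular values of the $V^i$ lie in $[1/2,2]$ with probability tending to one. On this event $\Phi$ is $L$-smooth, and
$$x_*^i=\beta V^i(V^{i\top}V^i)^{-1}u^i$$
has norm at most $R_i$. By (b), $x_*$ is a global minimizer with $\Phi(x_*)=0$. So Assumptions 1 and 2 hold.

**Step 3: Undelivered directions stay hidden.** Consider a modified run in which queries made at stage $t$ are answered using $f_t$ in place of $f$. Fix a coordinate of player $i$ that is supported in $B_j^i$, and let $\xi$ be its column in $V^i$. Condition on all other columns and on the coordinator's random seed.

When querying before stage $t_{j+1}^i$, the coordinator holds $i$-th partial gradients only from stages before $t_j^i$. By (a), the coefficient of $\xi$ in these gradients is zero. Everything it has received therefore depends on $\xi$ only through the numbers $\langle\xi,x^i\rangle$ at earlier queries $x$.

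Apply Gram–Schmidt to the $i$-th components of the queries made before stage $t_{j+1}^i$. Each new unit vector is determined by the previous measurements and is orthogonal to the previous unit vectors. Its inner product with $\xi$ is thus conditionally $\mathcal N(0,1/n)$. There are at most $kP$ queries, so over these queries
$$\mathbb E\max_x\langle\xi,x^i\rangle^2\le R_i^2kP/n.\tag{9}$$

Let $x$ be queried at stage $t$, and let $s\ge t$. Every nonzero coordinate of $w_s$ belongs to a round trip containing $s$. So (9) applies to that coordinate and to $x$. The number of coordinates does not depend on $n$. Hence, with probability tending to one uniformly over coordinators,
$$|\langle w_s,V^\top x/\beta\rangle|<1/(2k)$$
for all such $t,x,s$.

On this event, (c) and induction show that the modified run coincides with the true run. By (b), $\Phi(x_k)\ge L\beta^2/8$.

For large $n$, this event and the event of Step 2 hold together with probability at least $1/2$. Averaging over $V$ gives a fixed admissible game on which the bound holds with probability at least $1/2$. This proves the theorem with $c=1/(32C_1^2)$. ∎

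### E. Proofs of the Corollaries

*Proof of Corollary 1:* Lemma 1 gives $1/\Gamma_k\le\Theta_k\le4S$.

For the converse, let $s_p=\min T_p$ and $s_0=0$. Every player starts a round trip at each $s_p$ with $p\ge1$. Thus $\sigma^i(t)\ge s_{p-1}$ for $t\in T_p$.

Take a certificate for $\{1,\dots,k\}$, and let $(R_i^p)^2$ be the total weight of player $i$'s round trips in $T_p$. Restricting to $T_p$, with the clock $\theta_t-\theta_{s_{p-1}}$, gives a certificate for $(T_p;R^p)$. The lengths of these certificates sum to at most $2\theta_k$. By Lemma 1(i), $S\le2\Theta_k\le8/\Gamma_k$.

Finally, $\Gamma(T_p;R^p)$ depends only on the schedule inside $T_p$. So $S$ does not depend on the order of the periods. ∎

**Lemma E.1.** Let $0=\theta_0\le\dots\le\theta_k=1$ and $\delta\in[0,1]^N$.

(i) If $\theta_t-\theta_{\sigma^i(t)}\le\delta_i$ for all $i$ and $t\le k$, then $\Gamma_k\le144\Lambda(\delta)^2$.

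(ii) If $\theta_{t_j^i}-\theta_{t_{j-1}^i}\ge\delta_i$ whenever $j\ge2$ and $t_j^i\le k$, then $\Gamma_k\ge\Lambda(\delta)^2/4$.

*Proof:* (i) The hypothesis forces $\delta_i>0$. Put player $i$ in class $m$ if $2^{-m-1}<\delta_i\le2^{-m}$. Let $\rho_m^2$ be the sum of $R_i^2$ over class $m$, and set $Y=\sum_m2^{-m}\rho_m$. The integrand of $\Lambda(\delta)$ is at least $\rho_m$ on $(2^{-m-2},2^{-m-1}]$, so $Y\le4\Lambda(\delta)$.

Draw $h=2^{-m}$ with probability $\pi_m=2^{-m}\rho_m/Y$. Independently draw $U$ with density $3z^2$ on $(0,1]$. Consider the path from $0$ that visits each stage $t$ for which $(\theta_{t-1},\theta_t]$ meets $\{U,U+h,U+2h,\dots\}$, and then ends at $k$.

Suppose that $i$ is in class $m$ and $h=2^{-m}$. Each such interval then contains at most one of these points. The path enters the corresponding stage $t$ from some $s\le\sigma^i(t)$. With integrals over $(\theta_{t-1},\theta_t]$, we obtain
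$$a_t=\int3z^2dz,\qquad A_t^i\ge\pi_m\int\sum_{l\ge0}3(z-lh)_+^2dz\ge\frac{\pi_m}h\int z^3dz.$$
The Cauchy–Schwarz inequality gives $a_t^2/A_t^i\le9h(\theta_t-\theta_{t-1})/\pi_m$, so $K_i\le9h^2/\pi_m$. The cost is therefore at most $9Y^2\le144\Lambda(\delta)^2$.

(ii) Given a flow, let
$$C(z)=1+\sum_{1\le s<t:\ \theta_t-\theta_s\ge z}\lambda_{st}.$$
This function is nonincreasing, $\int_0^1C\le2$, and $\sum_tA_t^i\le C(\delta_i)$.

If $\delta_i>0$, player $i$ has at most $2/\delta_i$ round trips up to stage $k$. Hence
$$K_i\ge\frac{\delta_i}2\sum_t\frac{a_t^2}{A_t^i}\ge\frac{\delta_i}{2C(\delta_i)}\ge\frac12\int_0^{\delta_i}\frac{dz}{C(z)}.$$
Summing over players and applying Cauchy–Schwarz once more,
$$\operatorname{cost}(\lambda)\ge\frac12\int_0^1\frac{\sum_{i:\delta_i>z}R_i^2}{C(z)}\,dz\ge\frac{\Lambda(\delta)^2}4.\qquad∎$$

*Proof of Corollary 2:* Fix $\varepsilon>0$. Choose $s_0$ such that the increments in the hypothesis are within $\varepsilon$ of $\tau_i$ for all $t\ge s_0$. Choose $s_1$ such that $\sigma^i(t)\ge s_0$ for all $i$ and $t\ge s_1$.

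For the upper bound, take $\theta_t$ proportional to $(\vartheta(t)-\vartheta(s_1))_+$. For large $k$, Lemma E.1(i) applies with $\delta_i=2(\tau_i+\varepsilon)/(\vartheta(k)-\vartheta(s_1))$.

For the lower bound, put $\bar\tau=\max_i\tau_i$, and take $\theta_t$ proportional to $\vartheta(t)+\bar\tau\min\{t,s_0\}$ for $t\ge1$. For large $k$, Lemma E.1(ii) applies with $\delta_i=(\tau_i-\varepsilon)_+/(\vartheta(k)+\bar\tau s_0)$.

Since $\Lambda$ is continuous and positively homogeneous, letting $k\to\infty$ and then $\varepsilon\to0$ proves the corollary. ∎
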